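# Covariance Steering with Free Final Time: Existence of an Optimal Horizon Is Undecidable under Degenerate Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives lower bounds on deciding whether a free-final time covariance steering problem has a finite, globally optimal final time. We first construct one stable, fully actuated LTI system with degenerate additive noise, one control-energy cost without time penalty, and one terminal covariance, all rational, for which no algorithm can decide this question from the rational initial covariance. For the same system, the optimal final time has no computable upper bound. The proof rests on a large-horizon expansion of the optimal cost near a singular stationary covariance. We then consider a class of systems with nondegenerate noise, derive an exact criterion for existence of an optimal final time, and show that checking it is hard for the existential theory of the reals.

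**Keywords:** Covariance control, free final time, undecidability.

## I. Introduction

For a prescribed horizon, covariance steering of a controllable linear system with additive noise has a unique solution. Freeing the horizon adds one scalar variable. That variable is unbounded, however, and the infimum of the cost may be approached only as it tends to infinity.

Selim, Liu, Ganguly and Tsiotras [SLGT26] ask when the final time is finite, and whether an algorithm can distinguish the finite regime from the asymptotic one. We show that, for global optimality, their sufficient conditions cannot be completed to an effective necessary and sufficient test for general LTI systems.

### I-A. Related Literature

The fixed-horizon problem was solved in [CGP16] for matched control and noise channels, and in [LT22] in general. The dependence of the cost on the horizon was studied for reversible Schrödinger bridges in [CT21]. A numerical free-final time method appears in [Pil26].

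The closest work is [SLGT26]. Its Assumption III.1 requires the limit of the long-horizon optimal trajectories to converge to a positive-definite covariance. Under that assumption, it gives sufficient conditions for a finite zero of the Hamiltonian. It also introduces the *Asymptotic Gateway* $\mathcal G_\infty$, the set of cost-free positive-definite stationary covariances, and a tolerance-based detector of the asymptotic regime. Relaxing Assumption III.1 is listed there as future work.

Our reduction follows Richardson [Ric68] in using polynomial weights and a dense curve to turn a Diophantine equation into an inequality in one real variable. Laczkovich [Lac03] removed the constant $\pi$ from such results. Both use sines of nonlinear arguments, which matrix exponentials do not supply. For exponential polynomials themselves, [COW16] proves hardness relative to open problems in Diophantine approximation, and [CHN26] proves undecidability over a specially constructed computable field of coefficients. Our data are rational. Our second lower bound adapts a reduction of Ouaknine and Worrell [OW14].

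### I-B. Issues and Proposed Approach

With matched channels, the leading large-horizon correction to the cost is an exponential polynomial. We obtain a richer term by letting a noise-free mode share a control channel with a noisy mode. The optimization then selects a second time scale, which depends logarithmically on a signal that we can prescribe. Oscillations on this scale test integrality.

The resulting formulas contain $\pi$ and $e^\pi$, and these must be cancelled using rational data. We obtain $e^\pi$ from the logarithm, and $\pi$ from units of a multiquadratic field.

### I-C. Key Questions and Technical Contributions

- **(Q-a)** Can existence of an optimal final time be decided from the data?
- **(Q-b)** Can one compute a search interval that contains it?
- **(Q-c)** Is the decision easy when Assumption III.1 of [SLGT26] holds?

For the control-energy cost without time penalty, our answers are as follows.

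- **(C-a)** Existence is undecidable for a fixed system with degenerate noise (Theorem III.1).
- **(C-b)** For that system, no search interval is computable (Corollary III.1).
- **(C-c)** Within a class satisfying the assumption, existence has an exact criterion and is $\exists\mathbb R$-hard, hence NP-hard (Theorem III.2).

We know of no earlier computational lower bound for this problem.

### I-D. Organization

Sections II and III state the problem and the main results. Section IV gives a dual formulation, Section V the singular expansion, and Section VI the arithmetic encoding. Proofs are in Appendices A–C.

### I-E. Notation

We write $T$ for the final time, $\mathbb S^n$ for the symmetric matrices, and $\|v\|_P^2=v^\top Pv$. The letter $K$ denotes a sufficiently large integer that may change between occurrences. The symbol $\tilde O(g)$ means $O(T^Kg)$ as $T\to\infty$.

## II. Problem Formulation

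We specialize [SLGT26, Problem 1] to $B=I$, $Q=0$ and $\varpi=0$. Consider
$$dx=(Ax+u)\,dt+\Gamma\,dw,\qquad x(0)\sim\mathcal N(0,\Sigma_0),\qquad x(T)\sim\mathcal N(0,\Sigma_{\rm f}),$$
with $A$ Hurwitz and $\Sigma_0,\Sigma_{\rm f}\succ0$. Given $R\succ0$, let
$$E(T)=\inf_u\ \mathbb E\int_0^Tu^\top Ru\,dt,$$
where $u$ ranges over progressively measurable, finite-energy controls meeting the terminal condition. Thus $E$ is twice the value function of [SLGT26].

We call $(A,R,\Gamma,\Sigma_0,\Sigma_{\rm f})$ an *instance*. It is *rational* if all entries are rational.

**Problem 1 (Finiteness).** Given a rational instance with $\Sigma_0\ne\Sigma_{\rm f}$, decide whether it has an *optimal final time*, that is, a global minimizer of $E$ on $(0,\infty)$.

## III. Main Results

**Theorem III.1 (Undecidability).** *Let $\mathcal W\subseteq\mathbb N$ be nonempty and recursively enumerable. There exist a Hurwitz matrix $A$, a singular diagonal $0$–$1$ matrix $\Gamma$, matrices $R,\bar\Sigma,\Sigma_{\rm f}\succ0$, and vectors $b,b'$, all rational, with the following property. For every $\nu\in\mathbb N$, the covariance*
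$$\Sigma_0(\nu)=\bar\Sigma+(b+\nu b')(b+\nu b')^\top$$
*differs from $\Sigma_{\rm f}$, and the instance $(A,R,\Gamma,\Sigma_0(\nu),\Sigma_{\rm f})$ has an optimal final time if and only if $\nu\in\mathcal W$.*

*In particular, Problem 1 is undecidable even when only $\Sigma_0$ varies.*

**Corollary III.1.** *If $\mathcal W$ is undecidable, then for the family constructed in Theorem III.1 there is no computable $t_{\max}:\mathbb N\to\mathbb N$ such that $(0,t_{\max}(\nu)]$ contains an optimal final time whenever one exists.*

**Remark III.1.** These instances have a singular stationary covariance, so $\mathcal G_\infty=\varnothing$, and yet $\liminf_{T\to\infty}E(T)<\infty$. They therefore lie outside Assumption III.1 of [SLGT26], under which an empty gateway forces the cost to diverge. Our results concern global minimizers. We make no claim about deciding whether a Hamiltonian-zero exists.

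The next result applies within that assumption.

**Theorem III.2 (Hardness with a nonsingular gateway).** *Let $A=\Omega-\frac12I$ with $\Omega^\top=-\Omega$, let $R=\Gamma=I$, and let $\Sigma_0\neq\Sigma_{\rm f}$. Then Assumption III.1 of [SLGT26] holds and $\mathcal G_\infty=\{I\}$. An optimal final time exists if and only if*
$$f(t):=\operatorname{tr}\big[(\Sigma_{\rm f}-I)\,e^{\Omega t}(\Sigma_0-I)e^{-\Omega t}\big]>0\quad\text{for some }t>0.$$
*Problem 1 is $\exists\mathbb R$-hard on this class.*

In dimension one, the criterion says that both endpoints lie strictly on the same side of the gateway. This agrees with the scalar example in [SLGT26].

## IV. Dual Reformulation

Put $G=R^{-1}$ and
$$W_s=\int_0^se^{At}Ge^{A^\top t}dt,\qquad N_s=e^{As}\Gamma\Gamma^\top e^{A^\top s},\qquad \Sigma_{\rm s}=\int_0^\infty N_s\,ds.$$
Write $W=W_\infty$, so that $W-W_s=e^{As}We^{A^\top s}$. For rational data, $W$ and $\Sigma_{\rm s}$ are rational because they solve Lyapunov equations.

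On $\mathcal L_T=\{\Lambda\in\mathbb S^n:W_T^{-1}+\Lambda\succ0\}$, define $\Lambda_s=(I+\Lambda W_s)^{-1}\Lambda$ and
$$\mathcal D_T(\Lambda)=\operatorname{tr}\big(\Lambda_Te^{AT}\Sigma_0e^{A^\top T}\big)+\int_0^T\operatorname{tr}(\Lambda_sN_s)\,ds-\operatorname{tr}(\Lambda\Sigma_{\rm f}).\tag{1}$$

**Fact IV.1.**

- **(a)** *$\mathcal D_T$ is concave, and $E(T)=\max_{\mathcal L_T}\mathcal D_T$.*
- **(b)** *$E$ is additive under direct sums of instances. Multiplying $R$ by a positive scalar multiplies $E$ by that scalar.*
- **(c)** *If $\Sigma_0\ne\Sigma_{\rm f}$, an optimal final time exists if and only if $E(T)\le\liminf_{t\to\infty}E(t)$ for some $T>0$.*

**Lemma IV.1 (Matched blocks).** *Let $R=\Gamma=I$, $\Sigma_0=W+X\succ0$ and $\Sigma_{\rm f}=W-WYW\succ0$. There is a constant $E_\infty$, independent of $X$, such that*
$$E(T)=E_\infty+\operatorname{tr}\big(Ye^{AT}Xe^{A^\top T}\big)+O(\|e^{AT}\|^4)\qquad(T\to\infty).$$
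*If $X\succeq0$, then $E(T)\ge E_\infty+\operatorname{tr}(Ye^{AT}Xe^{A^\top T})$ for every $T>0$.*

## V. The Cost near a Singular Stationary Covariance

**Definition V.1 (Signals).** A *signal* is a function $T\mapsto c^\top e^{MT}b$, where $c,M,b$ are rational and the spectrum of $M$ lies on the imaginary axis.

By direct sums and Kronecker sums, the signals form a $\mathbb Q$-algebra $\mathcal R$. It contains $T$, as well as $\cos\omega T$ and $\omega^{-1}\sin\omega T$ for rational $\omega^2>0$. Every signal is $\tilde O(1)$.

**Definition V.2 (Gateway profiles).** For $\omega\ge0$ and $0<\alpha<1$, let
$$C_\omega=\begin{bmatrix}0&1\\-\omega^2&0\end{bmatrix},\qquad \phi_s=e^{C_\omega s}\begin{bmatrix}0\\1\end{bmatrix},\qquad \mathsf M(\alpha)=\int_{\mathbb R}\frac{e^{-\alpha s}\phi_s\phi_s^\top}{1+e^{-s}}\,ds.$$
Set $P_\omega=\mathsf M(\frac14)+\mathsf M(\frac{11}{16})\mathsf M(\frac18)^{-1}\mathsf M(\frac{11}{16})\succ0$, and define
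$$\psi_\omega(v)=\sup_{s\in\mathbb R}\Big\{e^{-s/4}\big\|e^{C_\omega^\top s}v\big\|_{P_\omega}^2-e^{-s}\Big\},\qquad v\in\mathbb R^2.\tag{2}$$

The variable $s$ in (2) is the second time scale of Section I-B. The following proposition is the main analytic step.

**Proposition V.1 (Realization).** *Let $F(T)=f(T)+\sum_j\psi_{\omega_j}(v_j(T))$ be a finite sum with $f\in\mathcal R$, $v_j\in\mathcal R^2$ and rational $\omega_j\ge0$. There exist a rational instance, with $\Gamma$ a diagonal $0$–$1$ matrix, and a constant $E_\infty$ such that*
$$e^{2T/5}\big(E(T)-E_\infty\big)\ge F(T)-o(1)\qquad(T\to\infty).$$
*The left side equals $F(T)+o(1)$ along every sequence $T\to\infty$ on which each $v_j(T)$ converges to a nonzero vector.*

## VI. Encoding Diophantine Equations

An *expression* over a ring $\mathcal A$, with $\mathbb Q\subseteq\mathcal A\subseteq\mathbb R$, is a function
$$\Phi(x)=f(x)+\sum_j\psi_{\omega_j}(v_j(x)),$$
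where $f$ and the entries of $v_j$ are polynomials over $\mathcal A$, and the $\omega_j$ are rational. For a real vector $z$, let $\bar z$ be a nearest integer vector.

**Lemma VI.1 (Encoding).** *For every integer polynomial $p(z)$ there is an expression $\Phi$ over $\mathbb Q[\pi]$, in variables $x$ that include $z$, such that:*

- **(a)** *$\Phi(x)\ge4p(\bar z)^2-\frac34$ for all $x$.*
- **(b)** *Every integer zero of $p$ extends to a point $x$ with $\Phi(x)=0$ and all $v_j(x)\neq0$.*

The next lemma lets the horizon supply both the variables and the constant $\pi$.

**Lemma VI.2 (Clock).** *For every $k$ there are signals $x_0,x_1,\dots,x_k,h$ such that:*

- **(a)** *$(x_0(T)-\pi)^2\le h(T)$ for all $T\ge1$.*
- **(b)** *Every point of $\mathbb R^k$ is the limit of $(x_1,\dots,x_k)(T)$ along a sequence $T\to\infty$ on which $h(T)\to0$.*

Together with Proposition V.1, these lemmas yield a cost that falls to or below its lower limit at infinity exactly when $p$ has an integer zero with a prescribed first coordinate.

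## VII. Conclusion

When degenerate noise is allowed and time is not penalized, no algorithm separates finite optimal horizons from asymptotic ones in all cases. No computable cutoff makes a line search globally complete. Under Assumption III.1 of [SLGT26] the decision is still $\exists\mathbb R$-hard. Its decidability under that assumption is left open, as is the smallest dimension in which undecidability occurs.

## References

- **[CGP16]** Y. Chen, T. T. Georgiou, M. Pavon, *Optimal steering of a linear stochastic system to a final probability distribution, Part I*, IEEE Trans. Automat. Control 61 (2016).
- **[CHN26]** P. Collins, B. Hanzon, E. Neumann, *On positivity of exponential-trigonometric polynomials and irrationality exponents*, MFCS 2026.
- **[COW16]** V. Chonev, J. Ouaknine, J. Worrell, *On the Skolem problem for continuous linear dynamical systems*, ICALP 2016.
- **[CT21]** G. Conforti, L. Tamanini, *A formula for the time derivative of the entropic cost and applications*, J. Funct. Anal. (2021), arXiv:1912.10555.
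- **[Lac03]** M. Laczkovich, *The removal of π from some undecidable problems involving elementary functions*, Proc. Amer. Math. Soc. 131 (2003), 2235–2240.
- **[LT22]** F. Liu, P. Tsiotras, *Optimal covariance steering for continuous-time linear stochastic systems with additive noise*, arXiv:2206.11201.
- **[Mat93]** Yu. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, 1993.
- **[OW14]** J. Ouaknine, J. Worrell, *Ultimate positivity is decidable for simple linear recurrence sequences*, ICALP 2014, arXiv:1309.1914.
- **[Pil26]** J. Pilipovsky, *Free final time adaptive mesh covariance steering via sequential convex programming*, arXiv:2603.14868.
- **[Ric68]** D. Richardson, *Some undecidable problems involving elementary functions of a real variable*, J. Symbolic Logic 33 (1968), 514–520.
- **[SLGT26]** A. Selim, F. Liu, S. Ganguly, P. Tsiotras, *Continuous-time covariance steering with common free-final time: finite-horizon solutions and infinite-horizon limits*, arXiv:2608.10267.

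## Appendix A

**Proof of Fact IV.1.** Concavity follows from
$$\Lambda_s=W_s^{-1}-W_s^{-1}(W_s^{-1}+\Lambda)^{-1}W_s^{-1}$$
and the convexity of matrix inversion.

For $\Lambda\in\mathcal L_T$, the function $\Pi(t)=e^{A^\top(T-t)}\Lambda_{T-t}e^{A(T-t)}$ solves $\dot\Pi=-A^\top\Pi-\Pi A+\Pi G\Pi$ with $\Pi(T)=\Lambda$. By Itô's formula, every feasible control has cost
$$\mathcal D_T(\Lambda)+\mathbb E\int_0^T\|u+G\Pi x\|_R^2\,dt.$$
By [LT22, Lemma 2 and Theorem 2], for any $\Gamma$ and any $\Sigma_0,\Sigma_{\rm f}\succ0$ there is exactly one $\Lambda\in\mathcal L_T$ for which $u=-G\Pi x$ is feasible. This proves (a). Taking the direct sum of these feedbacks proves additivity, and the scaling in (b) is immediate.

By (a), $E$ is lower semicontinuous. For $\Lambda=\kappa(\Sigma_0-\Sigma_{\rm f})$, we have $\mathcal D_T(\Lambda)\to\kappa\|\Sigma_0-\Sigma_{\rm f}\|_{\rm F}^2$ as $T\to0^+$. Since $\kappa$ is arbitrary, $E(T)\to\infty$ as $T\to0^+$. These two properties give (c). ∎

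**Proof of Lemma IV.1.** Here $N_s=\dot W_s$, so the integral in (1) equals $\log\det(I+\Lambda W_T)$. Hence $\mathcal D_T$ is a smooth function of $\Lambda$, $\Delta=W-W_T$ and $\Xi=e^{AT}\Sigma_0e^{A^\top T}$.

At $\Delta=\Xi=0$ it has the nondegenerate maximizer $\Lambda^*=\Sigma_{\rm f}^{-1}-W^{-1}$, which satisfies $\Lambda^*_\infty=Y$. Call the maximum $E_\infty$. The differential in $(\Delta,\Xi)$ at this point is $\operatorname{tr}Y(\Xi-\Delta)$, and $\Xi-\Delta=e^{AT}Xe^{A^\top T}$. The implicit function theorem and concavity give the expansion.

Finally, $\frac d{ds}\Lambda_s^*=-\Lambda_s^*N_s\Lambda_s^*\preceq0$. Therefore, if $X\succeq0$,
$$\mathcal D_T(\Lambda^*)-E_\infty=\operatorname{tr}\Lambda_T^*\Xi-\int_T^\infty\operatorname{tr}\Lambda_s^*N_s\,ds\ \ge\ \operatorname{tr}\Lambda_T^*(\Xi-\Delta)\ \ge\ \operatorname{tr}Y(\Xi-\Delta).\qquad∎$$

**Proof of Theorem III.2.** Here $W=\Sigma_{\rm s}=I$, so $\mathcal G_\infty=\{I\}$. By the preceding proof, the optimal $\Lambda$ tends to $\Lambda^*$, and hence $\Pi(t)\to0$ locally uniformly as $T\to\infty$. The limiting covariance trajectory is thus uncontrolled and tends to $I$. This verifies Assumption III.1 of [SLGT26].

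Lemma IV.1 gives $E(T)=E_\infty-e^{-T}f(T)+O(e^{-2T})$, with $E_\infty=\operatorname{tr}(\Sigma_{\rm f}-I)-\log\det\Sigma_{\rm f}$. If $f$ takes a positive value, then $\limsup_{T\to\infty}f(T)>0$ by recurrence of $e^{\Omega T}$. Fact IV.1(c) then yields an optimal final time.

Suppose instead that $f\le0$. Put $q=e^{-T}$ and $\tilde\Sigma=e^{\Omega T}\Sigma_0e^{-\Omega T}$. At $\Lambda=(\Sigma_{\rm f}^{-1}-I)/(1-q)\in\mathcal L_T$, direct substitution gives
$$\mathcal D_T=E_\infty-\frac{q}{1-q}f(T),\qquad \nabla\mathcal D_T=q\,(\Sigma_{\rm f}\tilde\Sigma\Sigma_{\rm f}-\Sigma_{\rm f}).$$
If the gradient is nonzero, then $E(T)>\mathcal D_T\ge E_\infty$. If it vanishes, then $\tilde\Sigma=\Sigma_{\rm f}^{-1}$, and $\Sigma_0\ne\Sigma_{\rm f}$ forces $\Sigma_{\rm f}\ne I$. In that case $f(T)=\operatorname{tr}(2I-\Sigma_{\rm f}-\Sigma_{\rm f}^{-1})<0$. So $E(T)>E_\infty$ for all $T$, and no optimal final time exists.

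For hardness we use [OW14, Theorem 5.1]: it is $\exists\mathbb R$-hard to decide whether a rational polynomial $p$ of degree at most four takes a positive value on $[0,1]^k$. We may assume $p\ne0$. As in [OW14], compute the first $k$ primes $q_i\equiv1\pmod 4$ and integers with $q_i=\alpha_i^2+\beta_i^2$. By Kronecker's theorem, the curve $(\cos^2\sqrt{q_i}\,t)_{i\le k}$, $t>0$, is dense in $[0,1]^k$.

The function $\cos\sqrt{q_i}\,t$ is the $(1,1)$ entry of $e^{\Omega_it}$, where $\Omega_i$ is the $3\times3$ skew matrix with first row $(0,\alpha_i,\beta_i)$ and zero $(2,3)$ entry. Kronecker sums and direct sums preserve skew-symmetry. Hence $p$ along the curve equals $c^\top e^{\Omega't}b$, with rational data, $b\neq0$, and $\Omega'$ skew of size at most $3^8$ per monomial. Take
$$\Omega=\operatorname{diag}(0,\Omega'),\qquad\Sigma_0=I+\epsilon\begin{bmatrix}0&b^\top\\b&0\end{bmatrix},\qquad\Sigma_{\rm f}=I+\epsilon'\begin{bmatrix}0&c^\top\\c&0\end{bmatrix},$$
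with positive rationals satisfying $\epsilon\|b\|<1$, $\epsilon'\|c\|<1$ and $\epsilon b\ne\epsilon'c$. Then $f(t)=2\epsilon\epsilon'c^\top e^{\Omega't}b$, and the construction takes polynomial time. ∎

## Appendix B

**Proof of Proposition V.1.** The proof has six steps.

**Step 1** (Adding a signal). Let $f(T)=c^\top e^{MT}b$ and let $\gamma>0$ be rational. Apply Lemma IV.1 with a small rational $\epsilon>0$ and
$$A=\operatorname{diag}(0,M)-\tfrac\gamma2I,\qquad X=\epsilon\begin{bmatrix}0&b^\top\\b&0\end{bmatrix},\qquad Y=\epsilon\begin{bmatrix}0&c^\top\\c&0\end{bmatrix}.$$
After rescaling $R$, the cost is a constant plus $e^{-\gamma T}f(T)+\tilde O(e^{-2\gamma T})$.

Write $\lambda=e^{-T/20}$ and $\tau=2T/5$, so that $e^{-\tau}=\lambda^8$. By direct sums, we can add $\lambda^6f$ or $\lambda^8f$ to a cost, for any $f\in\mathcal R$, with error $o(\lambda^8)$. It therefore suffices to realize one term $\lambda^8\psi_\omega(v(T))$, up to a positive rational factor and an additive term in $\lambda^6\mathcal R$.

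**Step 2** (The instance). Let $C=C_\omega$. Both entries of $e^{-C^\top\tau}v(T)$ are signals. Representing them with a common pair $(c,M')$, we can write
$$e^{-C^\top\tau}v(T)=(I_2\otimes c^\top)e^{MT}b_0,\qquad M=I_2\otimes M'.$$
We use four state blocks. The first two are scalar, with unit vectors $\mathbf e_1,\mathbf e_2$. Set
$$A=\operatorname{diag}\big(-\tfrac12,\ -\tfrac1{16},\ C-\tfrac1{16}I,\ M-\tfrac7{80}I\big),\qquad\Gamma=\operatorname{diag}\big(0,\ 1,\ \operatorname{diag}(0,1),\ I\big),$$
$$G=\operatorname{diag}\left(\begin{bmatrix}1&9/16\\9/16&1\end{bmatrix},\begin{bmatrix}I&Z\\Z^\top&I\end{bmatrix}\right).$$
Then $W\mathbf e_1=\mathbf e_1+\mathbf e_2=:\mathbf q$. The matrix $N_s$ is block diagonal with $N_s\mathbf e_1=0$, and $\Sigma_{\rm s}\succ0$ on $\mathbf e_1^\perp$.

Let $H$ be the restriction to blocks 3 and 4 of
$$\int_0^\infty\big[7(1-e^{-s/8})N_s+e^{-s/8}W_s\big]ds.$$
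Its diagonal blocks are rational, positive definite and independent of $Z$. Its off-diagonal block is $H_{34}=8\int_0^\infty e^{-s/8}e^{A_3s}Ze^{A_4^\top s}ds$. This is a rational linear bijection of $Z$, being the inverse of a Sylvester operator.

Choose $Z$ so that $H_{34}=\kappa(I_2\otimes c^\top)H_{44}$, with $\kappa>0$ rational and small enough that $G\succ0$. Then $H\succ0$. Block inversion gives $(H^{-1})_{34}=J(I_2\otimes c^\top)$ for an invertible rational $2\times2$ matrix $J$.

Let $b=\epsilon(J^{-1}\otimes I)b_0$ and $\xi=e^{MT}b$, both viewed as vectors in block 4. Then
$$e^{C^\top\tau}(H^{-1}\xi)_3=\epsilon v(T).\tag{3}$$
Finally, set
$$\Sigma_0=\Sigma_{\rm s}+\mathbf e_1\mathbf e_1^\top+\mathbf e_2b^\top+b\,\mathbf e_2^\top,\qquad\Sigma_{\rm f}=\Sigma_{\rm s}+\epsilon^2\mathbf q\mathbf q^\top.$$
Both are positive definite for a small rational $\epsilon>0$, which we now fix.

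**Step 3** (Two auxiliary functions). For $U\in\mathbb S^n$ with $U\mathbf e_1=0$, write $\mathbf u=U\mathbf e_2$ and
$$\mathcal Q(U)=\int_0^\infty\operatorname{tr}\Big(U\big[W_s-(1-e^{-s/8})\mathbf e_2\mathbf e_2^\top\big]UN_s\Big)ds.$$
Compressed to $\mathbf e_1^\perp$, the bracket is the direct sum of the scalar $7(1-e^{-s/8})$ and the restriction of $W_s$ to blocks 3 and 4. Hence $\mathcal Q$ is positive definite.

The entries of $U$ that join block 2 to blocks 3 and 4 have no cross terms in $\mathcal Q$ with the other entries, and their quadratic form has matrix $H$. Therefore
$$2\lambda^3\mathbf u^\top\xi-\mathcal Q(U)=\lambda^6g(T)-\mathcal Q(U-U^*),\tag{4}$$
where $g=\xi^\top H^{-1}\xi\in\mathcal R$ and $U^*=\lambda^3\big(H^{-1}\xi\,\mathbf e_2^\top+\mathbf e_2\,\xi^\top H^{-1}\big)$.

For $\mathbf u,\eta\in\mathbf e_1^\perp$ and $y>0$, put $n_s=(\eta+e^{-9s/16}\mathbf u)/\sqrt{y+e^{-s}}$ and
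$$\begin{aligned}\mathcal I(\mathbf u,\eta,y)&=\int_{\mathbb R}\big[e^{-s/8}\mathbf u^\top N_s\mathbf u-n_s^\top N_sn_s\big]ds\\&=\int_{\mathbb R}\frac{ye^{-s/8}\mathbf u^\top N_s\mathbf u-2e^{-9s/16}\eta^\top N_s\mathbf u-\eta^\top N_s\eta}{y+e^{-s}}\,ds.\end{aligned}\tag{5}$$
The integral converges, since $N_s$ decays exponentially at $+\infty$ and is $O(e^{|s|/5})$ at $-\infty$. By the first line, $\mathcal I$ is jointly concave in $(\eta,y)$. Shifting the integration variable by $t$ gives
$$\mathcal I(\mathbf u,\eta,y)=\mathcal I\big(e^{-t/16}e^{A^\top t}\mathbf u,\ e^{t/2}e^{A^\top t}\eta,\ e^ty\big).\tag{6}$$

For $v$ in block 3, the second line of (5) gives $\max_\eta\mathcal I(v,\eta,1)=\|v\|^2_{P_\omega}$. By (6),
$$\max_\eta\mathcal I(v,\eta,e^{-s})=e^{-s/4}\|e^{C^\top s}v\|_{P_\omega}^2.\tag{7}$$
In particular, **the function maximized in (2) is concave in $y=e^{-s}$.**

**Step 4** (Coordinates for the dual variable). For small $(U,\eta,y)$, with $U\mathbf e_1=0$ and $\eta\perp\mathbf e_1$, define
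$$\zeta=\mathbf e_1+\eta,\qquad\zeta_s=(I+UW_s)^{-1}(I+UW)\zeta,\qquad k_s=y+\zeta^\top(W-W_s)\zeta_s,$$
and let $\Lambda=U-\zeta_0\zeta_0^\top/k_0$. The differential of this map at the origin is
$$U-(\eta+\mathbf u)\mathbf e_1^\top-\mathbf e_1(\eta+\mathbf u)^\top+\big(y+\mathbf e_2^\top(2\eta+\mathbf u)\big)\mathbf e_1\mathbf e_1^\top.$$
It is invertible, so $(U,\eta,y)$ are local coordinates on $\mathbb S^n$ near $-\mathbf e_1\mathbf e_1^\top$.

From $(I+UW_s)\zeta_s=\zeta_0$ we get $k_s=k_0-\zeta_0^\top W_s\zeta_s$. A Schur complement then shows that $\Lambda\in\mathcal L_T$ whenever $k_T>0$. The Sherman–Morrison formula gives
$$\Lambda_s=U_s-\zeta_s\zeta_s^\top/k_s,\qquad U_s=(I+UW_s)^{-1}U.\tag{8}$$

We rescale by
$$U=U^*+\lambda^4\hat U,\qquad\eta=\lambda^8e^{-A^\top\tau}\hat\eta,\qquad y=\lambda^8\hat y,$$
and restrict to $\|\hat U\|,\|\hat\eta\|,\hat y,1/\hat y\le T^K$, with $K$ arbitrary but fixed. All estimates below are uniform on this region and in $s\in[0,T]$.

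Put $\eta_s=e^{A^\top s}\eta$ and $r_s=e^{A^\top s}\zeta=e^{-s/2}\mathbf e_1+\eta_s$. Since $e^{7\tau/80}=\lambda^{-0.7}$ and $e^{-(T-\tau)/16}=\lambda^{0.75}$,
$$U=\tilde O(\lambda^3),\qquad\eta_s=\tilde O(\lambda^7),\qquad\eta_T,\ r_T=\tilde O(\lambda^{8.75}).$$
Moreover,
$$\zeta_s=\zeta+U_se^{As}Wr_s,\qquad k_s=y+r_s^\top Wr_s\,(1+O(\|U\|)).$$
Using $Ue^{As}\mathbf q=e^{-s/16}\mathbf u$ and $y+e^{-s}\ge2\sqrt y\,e^{-s/2}$, we obtain
$$k_s=(y+e^{-s})\big(1+\tilde O(\lambda^3)\big),\qquad\frac{\zeta_s-\mathbf e_1}{\sqrt{y+e^{-s}}}=n_s+\tilde O(\lambda^6),\qquad n_s=\tilde O(\lambda^3).\tag{9}$$
In particular, the whole region lies in $\mathcal L_T$ for large $T$.

**Step 5** (Expansion). Substitute (8) into (1). There are five contributions.

*(i)* Consider the terms containing $U_s$, together with $-\operatorname{tr}U\Sigma_{\rm s}$. We have $U_s=U-UW_sU+\tilde O(\lambda^9)$ and $\|e^{AT}\|^2=\tilde O(\lambda^{2.5})$. Their linear part is $\operatorname{tr}\big(Ue^{AT}(\Sigma_0-\Sigma_{\rm s})e^{A^\top T}\big)=2\lambda^3\mathbf u^\top\xi$. So their sum is
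$$2\lambda^3\mathbf u^\top\xi-\int_0^\infty\operatorname{tr}(UW_sUN_s)\,ds+\tilde O(\lambda^{8.5}).$$

*(ii)* Since $\|e^{A^\top T}\zeta_T\|=O(\|r_T\|)$, the rank-one part of the first term of (1) is $O(\|r_T\|^2/y)=\tilde O(\lambda^{9.5})$.

*(iii)* By (9), the rank-one part of the integral is $-\int_0^Tn_s^\top N_sn_s\,ds+\tilde O(\lambda^9)$.

*(iv)* Since $\zeta_0=\mathbf e_1+\mathbf u+\tilde O(\lambda^7)$, we have $\zeta_0^\top\Sigma_{\rm s}\zeta_0/k_0=\mathbf u^\top\Sigma_{\rm s}\mathbf u+\tilde O(\lambda^9)$.

*(v)* The remaining term is $-\epsilon^2\mathbf q^\top\Lambda\mathbf q$. Let $\langle\cdot,\cdot\rangle$ be the bilinear form with matrix $W+WUW$. Then $\langle\mathbf e_1,\zeta\rangle^2=\langle\mathbf e_1,\mathbf e_1\rangle\langle\zeta,\zeta\rangle+O(\|\eta\|^2)$, and so
$$-\mathbf q^\top\Lambda\mathbf q=1-\langle\mathbf e_1,\mathbf e_1\rangle+\frac{\langle\mathbf e_1,\zeta\rangle^2}{y+\langle\zeta,\zeta\rangle}=1-y+\tilde O(\lambda^{11}).$$

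We also have $\int_T^\infty n_s^\top N_sn_s\,ds=\tilde O(\|\eta_T\|^2/y+\lambda^{11})=\tilde O(\lambda^{9.5})$. The part of (5) over $s<0$ is $O(y\|\mathbf u\|^2+\|\eta\|\|\mathbf u\|+\|\eta\|^2)=\tilde O(\lambda^{10})$. Adding (i)–(v) therefore gives
$$\mathcal D_T=\epsilon^2+2\lambda^3\mathbf u^\top\xi-\mathcal Q(U)+\mathcal I(\mathbf u,\eta,y)-\epsilon^2y+\tilde O(\lambda^{8.5}).$$

By (6) with $t=\tau$, and by quadratic homogeneity in $(\mathbf u,\eta)$,
$$\mathcal I(\mathbf u,\eta,y)=\lambda^8\mathcal I(\hat{\mathbf u},\hat\eta,\hat y),\qquad\hat{\mathbf u}=\lambda^{-3}e^{(A^\top+I/16)\tau}\mathbf u.$$
Block 4 of $\hat{\mathbf u}$ carries the factor $e^{-\tau/40}=\lambda^{1/5}$. Together with (3), this gives $\hat{\mathbf u}=\epsilon v(T)+\tilde O(\lambda^{1/5})$, with $v(T)$ in block 3.

The ratio of $\hat y+e^{-s}$ to $1+e^{-s}$ lies between $1$ and $\hat y$, so the coefficients of $\mathcal I(\cdot,\cdot,\hat y)$ are $\tilde O(1)$. Using (4), we conclude that
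$$\lambda^{-8}\big(\mathcal D_T-\epsilon^2-\lambda^6g(T)\big)=-\mathcal Q(\hat U)+\mathcal I(\epsilon v(T),\hat\eta,\hat y)-\epsilon^2\hat y+\tilde O(\lambda^{1/5}).\tag{10}$$

**Step 6** (Maximization). By (7), the main term on the right of (10) has supremum $\epsilon^2\psi_\omega(v(T))\ge0$.

For the lower bound, take $\hat U=0$ and maximize over $\hat\eta$. If $K$ is large, the result is negative for $\hat y\ge T^K$, and uniformly $o(1)$ for $\hat y\le T^{-K}$. So the supremum is reached, up to $o(1)$, with $\hat y\in[T^{-K},T^K]$. The corresponding $\hat\eta$ is $\tilde O(1)$, and (10) applies. Hence
$$E(T)\ge\epsilon^2+\lambda^6g(T)+\lambda^8\big(\epsilon^2\psi_\omega(v(T))-o(1)\big).$$

For the upper bound, suppose $v(T)\to v_*\neq0$ along a sequence. Then $\psi_\omega(v_*)>0$. After maximization over $(\hat U,\hat\eta)$, the limiting main term tends to $0$ as $\hat y\to0$ and to $-\infty$ as $\hat y\to\infty$. Its quadratic part in $(\hat U,\hat\eta)$ is negative definite. Hence the set where it is at least half its supremum is a compact subset of $\{\hat y>0\}$.

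On this set, (10) converges uniformly. For large $T$, the maximum of $\mathcal D_T$ over the set is therefore attained in its interior. By Step 4, this is a local maximum in $\Lambda$, and by concavity it is global. Thus the lower bound is an equality along the sequence. Step 1 completes the proof. ∎

## Appendix C

**Proof of Lemma VI.1.** The proof has four steps.

**Step 1** (Two distinguished vectors). For $0<\operatorname{Re}\alpha<1$,
$$\int_{\mathbb R}\frac{e^{-\alpha s}}{1+e^{-s}}\,ds=\frac{\pi}{\sin\pi\alpha}.$$
Differentiating in $\alpha$ shows that the entries of $P_0$ are algebraic over $\mathbb Q(\pi)$. Evaluating at $\alpha\pm2i\omega$ shows that, for rational $\omega>0$, the entries of $P_\omega$ are algebraic over $\mathbb Q(\pi,e^\pi)$.

Let $a_0$ be a $P_0$-unit vector that is $P_0$-orthogonal to $(0,1)^\top$. Then
$$\|e^{C_0^\top s}a_0\|^2_{P_0}=1+c_0s^2,\qquad c_0>0.$$
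Since $P_\omega\to P_0$ as $\omega\to0$, we can fix a small rational $\omega>0$ for which $s\mapsto\|e^{C_\omega^\top s}a_0\|_{P_\omega}$ is nonconstant.

The flow $e^{C_\omega^\top s}$ is rotation by $\omega s$ in the inner product $\Theta=\operatorname{diag}(1,\omega^2)$. Hence $\Theta^{-1}P_\omega$ has distinct eigenvalues. Let $a_1$ be a $P_\omega$-unit eigenvector for the smaller one. Then
$$\|e^{C_\omega^\top s}a_1\|^2_{P_\omega}=1+c_1\sin^2\omega s,\qquad c_1>0.$$
The entries of $a_0$ are algebraic over $\mathbb Q(\pi)$, and those of $a_1$ are algebraic over $\mathbb Q(\pi,e^\pi)$.

**Step 2** (Testing logarithms and integers). For $t>0$, evaluate (2) at $s=-8\log t$ to get
$$\begin{aligned}\mathsf L(t,\ell)&:=\psi_0\big(2t^3e^{C_0^\top\ell}a_0\big)-3t^8\ \ge\ 4c_0t^8(\ell-8\log t)^2,\\\mathsf S(t)&:=\psi_\omega(2t^3a_1)-3t^8\ \ge\ 4c_1t^8\sin^2(8\omega\log t).\end{aligned}$$
Both are expressions, because $e^{C_0^\top\ell}=I+\ell C_0^\top$.

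When a right side vanishes, this $s$ is a stationary point in (2). By the concavity noted after (7), it is a maximizer, so the left side vanishes too. Consequently, for some $c>0$,
$$\mathsf Z(t,r):=\mathsf L(t,\pi r/\omega)+\mathsf S(t)\ \ge\ c\,t^8\operatorname{dist}(r,\mathbb Z)^2,$$
and $\mathsf Z(e^{\pi r/(8\omega)},r)=0$ for every integer $r$.

**Step 3** (Encoding with real constants). Choose a rational polynomial $\Upsilon_0\ge1$ with $|p(z)-p(\bar z)|\le\Upsilon_0(z)\|z-\bar z\|$. Introduce variables $z_i',r_i,r_i'$, put $t_i=K\Upsilon_0(z)+r_i^2$ and $t_i'=K\Upsilon_0(z)+r_i'^2$, and set
$$\Phi_0=8p(z)^2+\sum_i\big[\mathsf Z(t_i,z_i+z_i')+\mathsf Z(t_i',z_i')\big].$$
For large $K$,
$$\Phi_0\ge8p(z)^2+8\Upsilon_0^2\|z-\bar z\|^2\ge4p(\bar z)^2.$$
At an integer zero of $p$, take the $z_i'$ to be large integers and choose $r_i,r_i'$ so that every $\mathsf Z$ term vanishes. This proves (b) for $\Phi_0$. Its coefficients are algebraic over $\mathbb Q(\pi,e^\pi)$.

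**Step 4** (Removing constants). By (2), each profile is convex and satisfies $0\le\psi(v)\le K(1+\|v\|)^4$. Its local Lipschitz constant therefore grows polynomially.

Suppose an expression is written as $\Phi(x;\mathbf c)$, and the vector of constants $\mathbf c$ is replaced by variables $u$. There is a rational polynomial $\Upsilon(x,u)\ge1$ with $|\Phi(x;u)-\Phi(x;\mathbf c)|\le\Upsilon\|u-\mathbf c\|$. Hence
$$\Phi(x;u)+\Upsilon^2\|u-\mathbf c\|^2\ge\Phi(x;\mathbf c)-\tfrac14.\tag{11}$$
We can thus remove $\mathbf c$ at a loss of $\frac14$, while preserving (b). It suffices to add an expression that dominates $\Upsilon^2\|u-\mathbf c\|^2$ and vanishes at $u=\mathbf c$ for suitable new variables, with nonzero profile arguments. There are two cases.

*Algebraic constants.* Let $c$ be a simple root of $\chi\in\mathcal A[X]$. Choose rationals $\alpha<c<\alpha'$ such that $[\alpha,\alpha']$ contains no other root. For large $K$,
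$$K\Big[\chi(u)^2+\big((u-\alpha)(\alpha'-u)-r^2\big)^2\Big]\ge(u-c)^2.\tag{12}$$
The first term gives this on a neighborhood of $[\alpha,\alpha']$, and the second gives it elsewhere. The left side vanishes at $u=c$ for a suitable $r$. We sum these terms over the constants and multiply by $\Upsilon^2$.

*The constant $e^\pi$.* Put $u=1+r^2$ and $t=K(u+24)\Upsilon$. Since $|u-e^\pi|\le(u+24)|\log u-\pi|$, for large $K$ we have
$$\mathsf L(t,\ell)+\mathsf L(tu,\ell+8\pi)\ge128c_0t^8(\log u-\pi)^2\ge\Upsilon^2(u-e^\pi)^2.$$
The left side vanishes at $u=e^\pi$, $\ell=8\log t$. Its coefficients are algebraic over $\mathbb Q(\pi)$.

Apply the first case to reach coefficients in $\mathbb Q[\pi,e^\pi]$. Apply the second to reach coefficients algebraic over $\mathbb Q(\pi)$. Apply the first again to reach $\mathbb Q[\pi]$. The total loss is $\frac34$. ∎

**Proof of Lemma VI.2.** The proof has three steps.

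**Step 1** (An approximate norm). Choose $d=2^r>4(k+2)$. Let $j$ range over the $d$ divisors of the product of the first $r$ primes. The numbers $\sqrt j$ form a basis of a Galois field of degree $d$, and their integer span is a ring. Write $\sigma(\sqrt j)=\chi_j(\sigma)\sqrt j$. The $\chi_j$ are the $d$ characters of the Galois group.

Define the signals
$$b_\sigma=T\,\mathbf 1_{\sigma=\rm id}-\sum_j\chi_j(\sigma)\sqrt j\,\sin\frac T{d\sqrt j},\qquad\rho=\sum_j\Big(1-\cos\frac T{d\sqrt j}\Big),\qquad\theta=\prod_\sigma b_\sigma.$$
Given $T\ge1$, write $T/(d\sqrt j)=2\pi n_j+\varphi_j$ with $n_j\in\mathbb Z$ and $|\varphi_j|\le\pi$. Put $\beta=\sum_jn_j\sqrt j$. Orthogonality of characters gives
$$2\pi\sigma(\beta)=T\,\mathbf 1_{\sigma=\rm id}-\sum_j\chi_j(\sigma)\sqrt j\,\varphi_j=b_\sigma+O(\|\varphi\|^3).\tag{13}$$
One factor of $\theta$ is $O(T)$, and the other $d-1$ are $O(\|\varphi\|)$. The norm $\prod_\sigma\sigma(\beta)$ is an integer, and $\rho\asymp\|\varphi\|^2$. Hence
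$$\operatorname{dist}\big(\theta,(2\pi)^d\mathbb Z\big)^2\le KT^2\rho^{d+1}\qquad(T\ge1).\tag{14}$$

**Step 2** (Horizons given by units). For $j>1$, Pell's equation supplies a unit $\varepsilon_j>1$ of norm one in $\mathbb Z[\sqrt j]$. Take $\beta=\prod_{j>1}\varepsilon_j^{m_j}$, where $l_j:=m_j\log\varepsilon_j=L+O(1)$ and $L\to\infty$.

Then $\log\sigma(\beta)=\sum_{j>1}\chi_j(\sigma)l_j$. So $\beta\asymp e^{(d-1)L}$, its other conjugates are $\asymp e^{-L}$, and its norm is one. Its coordinates satisfy
$$d\,n_j\sqrt j=\sum_\sigma\chi_j(\sigma)\sigma(\beta)=\beta+O(e^{-L}).$$
Thus (13) holds at $T=2\pi\beta$ with $\varphi=O(e^{-L})$. Along these horizons,
$$b_\sigma=2\pi\sigma(\beta)(1+o(1)),\qquad\theta\to(2\pi)^d,\qquad T^2\rho^{d+1}=O(e^{-4L})\to0.\tag{15}$$

For distinct $i,j>1$, consider the signal
$$\mu_{ij}=\prod_\sigma b_\sigma^{\,1+(\chi_i(\sigma)-\chi_j(\sigma))/2},$$
whose exponents lie in $\{0,1,2\}$. By (15), $\mu_{ij}=(2\pi)^de^{d(l_i-l_j)/2}(1+o(1))$.

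Distinct quadratic fields meet only in $\mathbb Q$, so $\log\varepsilon_i/\log\varepsilon_j$ is irrational. An irrational rotation visits every interval with bounded gaps. Hence, for any fixed tolerance and all large $L$, we can place $l_i-l_j$ within that tolerance of a prescribed value while keeping $l_i,l_j=L+O(1)$.

Do this independently for $2(k+2)$ disjoint pairs, and let the tolerance tend to zero along a diagonal sequence. The corresponding $\mu_{ij}$ then converge to arbitrary prescribed positive limits, and the two limits in (15) persist. Taking differences gives signals $x_0,\dots,x_{k+1}$ with arbitrary prescribed real limits.

**Step 3** (Certifying $\pi$). Choose rationals $\alpha<\pi<\alpha'$ so close to $\pi$ that
$$\operatorname{dist}\big((2u)^d,(2\pi)^d\mathbb Z\big)\ge|u-\pi|$$
for $u$ in a neighborhood of $[\alpha,\alpha']$. Set
$$h=K\Big[T^2\rho^{d+1}+\big(\theta-(2x_0)^d\big)^2+\big((x_0-\alpha)(\alpha'-x_0)-x_{k+1}^2\big)^2\Big].$$
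For large $K$, property (a) follows from (14) when $x_0$ is in that neighborhood. Otherwise it follows from the last term, as in (12). For (b), prescribe the additional limits $x_0\to\pi$ and $x_{k+1}\to\sqrt{(\pi-\alpha)(\alpha'-\pi)}$. ∎

**Proof of Theorem III.1.** By the Davis–Putnam–Robinson–Matiyasevich theorem [Mat93], there is an integer polynomial $p(z_0,\dots,z_m)$ such that, for $\nu\in\mathbb N$, we have $\nu\in\mathcal W$ exactly when $p$ has an integer zero with $z_0=\nu$. We take the direct sum of three instances.

*First instance.* Write the expression of Lemma VI.1 as $\Phi(x;\pi)$, where $\Phi(x;u)$ has rational coefficients, and take $\Upsilon$ as in (11). Substitute the signals $x=(x_1,\dots,x_k)$ and $x_0$ from Lemma VI.2. For $T\ge1$,
$$F(T):=\Phi(x;x_0)+\Upsilon(x,x_0)^2h-1\ \ge\ 4p(\bar z(T))^2-2.$$
Proposition V.1 gives a rational instance, with singular $\Gamma$, and a time $T_0\ge1$ such that
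$$e^{2T/5}\big(E^1(T)-E^1_\infty\big)\ge4p(\bar z(T))^2-3\qquad(T\ge T_0).$$

*Second instance.* Write $z_0(T)-\nu=c^\top e^{MT}(b+\nu b')$, with signal data independent of $\nu$. Apply Lemma IV.1 with $A=M-\frac15I$, $X=(b+\nu b')(b+\nu b')^\top$ and $Y=\epsilon cc^\top$, for a small rational $\epsilon>0$. After rescaling $R$,
$$e^{2T/5}\big(E^2(T)-E^2_\infty\big)\ge16(z_0(T)-\nu)^2\qquad(T>0),$$
with equality up to $o(1)$ as $T\to\infty$.

*Third instance.* Apply Lemma IV.1 in dimension one with $A=-\frac12$, $\Sigma_0=2$ and $\Sigma_{\rm f}=\frac12$. Rescale $R$ so that $E^3(T)-E^3_\infty\ge Ke^{-T}$ for all $T>0$, where $Ke^{-T_0}>E^1_\infty$. This difference is $O(e^{-T})$ as $T\to\infty$.

The direct sum has the required form, and its third block ensures $\Sigma_0(\nu)\ne\Sigma_{\rm f}$. Let $E=\sum_iE^i$ and $E_\infty=\sum_iE_\infty^i$. Since $E^1\ge0$, we have $E(T)>E_\infty$ for $T\le T_0$. For $T\ge T_0$,
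$$e^{2T/5}\big(E(T)-E_\infty\big)\ge4p(\bar z(T))^2+16(z_0(T)-\nu)^2-3.\tag{16}$$

Let $z^*$ be any integer zero of $p$. One exists because $\mathcal W\neq\varnothing$. Lemma VI.1(b), Lemma VI.2 and Proposition V.1 give a sequence $T\to\infty$ along which
$$e^{2T/5}\big(E(T)-E_\infty\big)\longrightarrow16(z_0^*-\nu)^2-1.\tag{17}$$
By (16) and (17), $\liminf_{T\to\infty}E(T)=E_\infty$ for every $\nu$.

If $\nu\in\mathcal W$, choose $z^*$ with $z_0^*=\nu$. Then (17) gives a horizon with $E(T)<E_\infty$, and Fact IV.1(c) gives an optimal final time.

Conversely, an optimal final time $T^*$ satisfies $E(T^*)\le E_\infty$, so $T^*>T_0$. Since $p(\bar z(T^*))$ is an integer, (16) forces $p(\bar z(T^*))=0$ and $|z_0(T^*)-\nu|<\frac12$. Thus $\bar z(T^*)$ is an integer zero of $p$ with first coordinate $\nu$, and $\nu\in\mathcal W$. ∎

**Proof of Corollary III.1.** The signals $z(T)$ do not depend on $\nu$, so $\|\bar z(T)\|\le K(1+T)^K$ for a fixed integer $K$. If $t_{\max}$ existed, the last paragraph of the preceding proof would let us decide $\mathcal W$ by testing all integer vectors of norm at most $K(1+t_{\max}(\nu))^K$. ∎
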